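# Asymptotic Properties of Proportional-Fair Sharing with Many Users: The Cost of a Finite Averaging Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proportional fair sharing (PFS) gives each time slot to the user whose current rate is largest relative to its discounted throughput. The usual analysis fixes the number $N$ of users, sends the discount factor $\epsilon$ to zero, and obtains an ODE. We find the long run throughput when $N$ and the window $1/\epsilon$ grow together, with $N$ at most a power of $1/\epsilon$. The rates are assumed to be independent across slots and users, with a common law up to scale and a regular, light, unbounded tail. No constant is added to the throughputs in the rule. The loss caused by the window is then given by one explicit function, the same for all such laws. For Rayleigh fading with rate proportional to SNR, the ODE value $1+1/2+\cdots+1/N$ for the gain over TDMA is correct to within $o(1)$ if and only if $N\epsilon\log N\to0$. If $N\epsilon\log N\to\infty$, the gain saturates at $\log(1/\epsilon)-\log\log(1/\epsilon)+2\gamma+o(1)$, where $\gamma$ is Euler's constant. In the critical range we also find the limit law of the time between services. The main step is a time reversal inequality, which shows that the users do not gather into cohorts.

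## 1 Introduction and Background

A base station serves $N$ backlogged users over fading channels, one user per slot. PFS compares each user's present rate with an average of its service over roughly the last $1/\epsilon$ slots. The window is the design parameter of the algorithm. A long window lets the scheduler wait for the peaks of the fading, and a short one gives regular service. A designer therefore needs to know what a given window costs with a given number of users.

Kushner and Whiting [8, 9] proved that, for fixed $N$ and $\epsilon\to0$, the throughputs follow an ODE whose equilibrium maximizes the sum of their logarithms. See also [1, 15]. For independent Rayleigh channels with rate proportional to SNR, the equilibrium has the gain $G(N)=\sum_{j\le N}1/j$ over TDMA [4, 7, 9]. The window has disappeared from this formula, which promises an unlimited gain as users are added. The influence of the window is discussed in [16] and studied numerically in [17], and [14] treats the tradeoff between gain and delay for opportunistic schedulers. Scaling laws in $N$ are still derived with the averages replaced by constants, even when the accompanying simulations use a window proportional to $N$ [10]. We know of no earlier evaluation of the PFS gain in the joint limit.

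This paper gives that evaluation for rates that are independent across slots and users and have a common light tailed law, up to scale. In the Rayleigh case, the ODE formula starts to fail when $N$ is of order $1/[\epsilon\log(1/\epsilon)]$. At that point each user is still served many times per window. For larger $N$, up to any fixed power of $1/\epsilon$, the gain levels off at that of an ideal system with $e^\gamma/[\epsilon\log(1/\epsilon)]$ users. Section 2 states the assumptions and results and outlines the argument. Section 3 contains the proofs.

## 2 The PFS Algorithm: Assumptions and Main Results

**The algorithm.** User $i$ can receive $r_{i,n}$ units of data in slot $n$, and $I_{i,n}$ indicates that it is selected. Slot $n+1$ goes to the user maximizing $r_{i,n+1}/\theta_{i,n}$, where

$$\theta_{i,n+1}=(1-\epsilon)\theta_{i,n}+\epsilon\, r_{i,n+1}I_{i,n+1},\qquad \theta_{i,0}>0. \tag{1}$$

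This is the rule (4), (5) of [9] with $d_i=0$, as in the Rayleigh example there.

**A1.** *There are constants $\bar r_i>0$ such that the $r_{i,n}/\bar r_i$, over all $i$ and $n$, are independent copies of a fixed random variable $r$. It has a bounded, continuous and strictly positive density on $(0,\infty)$.*

**A2.** *The function $H(s)=-\log P\{\log r>s\}$ is twice continuously differentiable for large $s$. For some $c>0$, as $s\to\infty$,*
$$cH\le H'\le H^{1+o(1)},\qquad 0\le H''\le H^{1+o(1)}.$$

Rayleigh fading with rate proportional to SNR has $H(s)=e^s$. With the rate $\log(1+\mathrm{SNR})$ and a common mean SNR $a$, it has $H(s)=(\exp(e^s)-1)/a$. Both laws satisfy the conditions.

**Theorem 1.** *Assume A1 and A2, and fix $N$ and $\epsilon\in(0,1)$. Then (1) has a unique stationary law on $(0,\infty)^N$. There is a number $T(N,\epsilon)$, not depending on the $\bar r_i$, such that from every initial condition*
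$$\lim_n\frac1n\sum_{l=1}^n r_{i,l}I_{i,l}=\frac{\bar r_i}{N}\,T(N,\epsilon)\quad\text{with probability one.}$$

Thus every user has the gain $T(N,\epsilon)/Er$ over TDMA.

**The loss function.** Define $M,r_*,\Lambda$ and $\kappa$ by

$$M=\min\{N,1/\epsilon\},\quad P\{r>r_*\}=1/M,\quad \Lambda=H'(\log r_*),\quad \kappa=N\epsilon\Lambda. \tag{2}$$

Let $X,X_0,X_1,\dots$ be independent exponential variables with mean one. Set $Y_\kappa=\sum_{j\ge0}e^{-j\kappa}X_j$, $Y_\infty=X_0$, and

$$\Phi(\kappa)=E\log(\kappa Y_\kappa)=\log\kappa-\gamma+\sum_{j\ge1}\frac{\kappa}{e^{j\kappa}-1}. \tag{3}$$

The variable $Y_\kappa$ is known from work on Poisson functionals and on TCP [3, 6], and the second equality comes from a standard factorization. With $q=e^{-\kappa}$, the variable $Y=Y_\kappa$ has the law of $X+qY$, so $Eg(Y)-Eg(qY)=Eg'(Y)$. Hence $EY^j=j!/\prod_{l\le j}(1-q^l)$. Take independent integer valued $B_l\ge0$, $l\ge1$, with $P\{B_l\ge j\}=q^{lj}$. Then $Yq^{\sum B_l}$ has moments $j!$ and is exponential, and its mean logarithm gives (3).

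The choice $g=\log$ gives $E(1/Y)=\kappa$. By Jensen's inequality, $0<\Phi(\kappa)\le\log[\kappa/(1-e^{-\kappa})]$. So $\Phi$ is continuous and positive, tends to zero at zero, and equals $\log\kappa-\gamma+o(1)$ at infinity.

**Theorem 2.** *Assume A1 and A2, and fix $C_0\ge1$. Let $N\to\infty$ and $\epsilon\to0$ in any way such that $N\le\epsilon^{-C_0}$. Then*

$$T(N,\epsilon)=r_*\left[1+\frac{\log(N/M)+\gamma-\Phi(\kappa)+o(1)}{\Lambda}\right]. \tag{4}$$

The same parameter $\kappa$ determines the regularity of service.

**Theorem 3.** *Under the conditions of Theorem 2, let $\kappa\to\bar\kappa\in(0,\infty)$. In the stationary process, let $W$ be the number of slots since the previous service of the user now being served. Then $W/N$ converges in distribution to*
$$\bar\kappa^{-1}\log\left(1+e^{\bar\kappa}X/Y_{\bar\kappa}\right).$$

This law has mean one. It tends to the exponential law as $\bar\kappa\to0$, and to the constant $1$ as $\bar\kappa\to\infty$.

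**An example: Rayleigh fading.** If $r$ is exponential with mean one, then $r_*=\Lambda=\log M$, and (4) becomes

$$T(N,\epsilon)=G(N)-\Phi(N\epsilon\log M)+o(1). \tag{5}$$

This is the gain of an ideal system with $Ne^{-\Phi(\kappa)}$ users. The loss tends to zero exactly when $N\epsilon\log N\to0$. If instead $N\epsilon\log N\to\infty$, with $N\le\epsilon^{-C_0}$, then

$$T(N,\epsilon)=\log(1/\epsilon)-\log\log(1/\epsilon)+2\gamma+o(1). \tag{6}$$

In particular, a window equal to any fixed multiple of $N$ loses $\log\log N+O(1)$.

**Outline of the argument.** On a logarithmic scale, the users are particles $x_j$ that drift down and jump up when served. The mean jump is $\kappa$, and the selection probabilities are nearly proportional to $e^{-x_j}$. Particle systems with such exponential rates, but with independent jump sizes, are studied in [2]. If the normalizing sum were constant, the rescaled selection rate of a user at its service times would have the law of $Y_\kappa$, and (4) would follow.

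The difficulty is that the jumps are nearly constant. If they were exactly constant, the differences $x_i-x_j$ would be conserved modulo $\kappa$, and the users could circulate in cohorts forever. This would change the answer. For instance, under Rayleigh fading, always serving the best user not yet served in the current round loses only $1+o(1)$, whereas $\Phi$ is unbounded. The question resembles that of synchronization for pulse-coupled oscillators.

Cohorts are broken up by the dependence of the jump on the winning ratio. For bounded $\kappa$ this dependence has size $1/\Lambda$, as does the error in the selection probabilities. We separate the two by an inequality in which the dependence enters to first order and the error only to second order.

## 3 Proofs

**3.1. The Stationary Process.** After dividing $\theta_i$ by $\bar r_i$, we can take all $\bar r_i=1$.

*Proof of Theorem 1.* Choose $r_0$ with $P\{r<r_0\}=1/(2N)$. With probability at least $1/(2N)$, the user with the smallest $\theta_j$ is selected at a rate of at least $r_0$. With a prime denoting the next value, and $a>0$,
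$$E\Big[\sum_j(\theta_j')^{-a}\,\Big|\,\theta\Big]\le(1-\epsilon)^{-a}\Big(1-\frac1{2N^2}\Big)\sum_j\theta_j^{-a}+(\epsilon r_0)^{-a}.$$
For small $a$, it follows that $E\sum_j(\theta_{j,n}+\theta_{j,n}^{-a})$ is bounded in $n$. The chain is Feller, so it has a stationary law. By Fatou's lemma, every user is served infinitely often.

On the event that all users have been served by time $n$, the law of $\theta_n$ is absolutely continuous. Every pattern of selections and served rates has positive density. So, for $n\ge N$, this part of the law has positive density on $(1-\epsilon)^n\theta_0+(0,\infty)^N$. Every stationary law is therefore equivalent to Lebesgue measure, which implies uniqueness and ergodicity. The ergodic theorem and symmetry give the stated limit from almost every initial condition. Absolute continuity extends it to all of them. ∎

From now on the process is stationary and two sided, and we examine a single slot. The *state* means everything determined before that slot. We will often use the following fact. If $Z_n$ is a finite stationary sequence and $Z_1-Z_0$ has an integrable positive or negative part, then $E(Z_1-Z_0)=0$. This follows from the ergodic theorem, since $Z_n/n\to0$ in probability. We call it the *balance* of $Z$.

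**3.2. A Change of Variables.** Put $L=(\log\Lambda)^2$. A quantity is *negligible* if it is $O(\Lambda^{-j})$ for every $j$. An event is *typical* if its complement has negligible probability. The notation $\tilde O(Z)$ means a bound $\Lambda^{o(1)}Z$, with a nonrandom $o(1)$. The positive constants $c,C$ may change from line to line. By A2, $\log N\le C\Lambda$ and $\log M=\Lambda^{1+o(1)}$. Hence $e^{-cL}$ and $e^{CL^2}/M$ are negligible.

Let $\eta=-\log(1-\epsilon)$, $K=1/(\eta\Lambda)$ and $\lambda=N(e^\eta-1)$. We redefine $\kappa=N/K$, which changes $\Phi(\kappa)$ by $o(1)$. Set
$$\ell_j=\Lambda\log(r_j/r_*),\qquad x_j=\Lambda\log(N\theta_j/r_*).$$
For large $M$, the graph of $H$ lies above its tangent at $\log r_*$. Near that point $H''=\tilde O(\Lambda)$. Thus

$$P\{\ell_j>s\}=M^{-1}e^{-s-\omega(s)},\quad\omega\ge0;\qquad \omega(s),\ \omega'(s)=\tilde O(1/\Lambda)\ \text{ for }|s|\le2L. \tag{7}$$

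The selected user $I$ attains $z=\max_j(\ell_j-x_j)$, and (1) becomes

$$x_j'=x_j+J1_{\{j=I\}}-1/K,\qquad J=\psi(z)=\Lambda\log(1+\lambda e^{z/\Lambda}). \tag{8}$$

A superscript $+$ denotes a value after the jump and before the shift by $1/K$. The slope $b=\psi'(0)$ is within constant factors of $\min\{1,\kappa/\Lambda\}$, and

$$0<\psi'<1,\qquad\psi''=\psi'(1-\psi')/\Lambda,\qquad\psi(-2L)\ge c\min\{\kappa,\Lambda\}. \tag{9}$$

Define
$$m=\log\Big(\frac1M\sum_je^{-x_j}\Big),\qquad a_j=x_j+m,\qquad\pi_j=\frac{e^{-a_j}}M,\qquad\xi=z-m.$$
Then $\sum_j\pi_j=1$ and $\ell_I=a_I+\xi$. By (7), $P\{\xi>s\mid x\}\le e^{-s}$. Also $m-m^+=-\log[1-\pi_I(1-e^{-J})]$. The balances of $\sum_jx_j$ and of $m$ give

$$EJ=\kappa,\qquad E\pi_I(1-e^{-J})\le E(m-m^+)=1/K. \tag{10}$$

Since $Er^{\pm1/2}<\infty$, each moment of $\max_j|\ell_j|$ is bounded by a power of $\Lambda$. The same is true of $\xi$ and $a_I$, because $|\xi|\le\max_j|\ell_j|+\log N$. By (7), $E(r_I/r_*)^2\le C$. These variables therefore have negligible integrals outside a typical event.

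**3.3. The Selection Law.** Let $p(i,g)$ be the conditional density of $(I,\xi)$ given the state. It is bounded, because the density of $\ell_j$ is. Let $f(g)=\exp(-g-e^{-g})$ be the Gumbel density, whose mean is $\gamma$, and put $p_0(i,g)=\pi_if(g)$. Write $P_0$ for the law under which the state is unchanged and $(I,\xi)$ is drawn from $p_0$.

**Lemma 1.** *The conditions*

$$m\ge-L,\qquad\sum_{j:|a_j|>L}\pi_j\le e^{-L/2}, \tag{11}$$
$$|a_I|\le L,\qquad-\log L\le\xi\le L \tag{12}$$

*are typical under both $P$ and $P_0$. When they hold, $p/p_0=1+\tilde O(1/\Lambda)$ at $(I,\xi)$.*

*Proof.* Let $\bar x$ be the average of the $x_j$. Jensen's inequality gives $m\ge\log(N/M)-\bar x$ and $e^{\bar x/\Lambda}\le\sum_j\theta_j/r_*$. The sum $\sum_j\theta_j$ is at most a convex combination of past maximal rates. Hence, by convexity and (7),
$$Ee^{\bar x/2}\le Ee^{\max_j\ell_j/2}\le2(N/M)^{1/2}.$$
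So $Ee^{-m/2}\le2$, and $m\ge-L$ is typical.

By (9) and (10), $E[M\pi_I;\,z\ge-L]\le C\Lambda$. If $a_j<-L$, then
$$P\{I=j,\ \xi>1\mid x\}\ge P\{\ell_j>1-L\}\,P\{\xi\le1\mid x\}\ge ce^L/M.$$
It follows that $E[\sum_{a_j<-L}\pi_j;\,m\ge-L]\le C\Lambda e^{-L}$, and Markov's inequality controls these users.

For the users with $a_j>L$, it suffices to show that typically no unit interval contains more than $CM\Lambda^2$ of the $x_j$. Their total weight is then at most $C\Lambda^2e^{-L}$. This is trivial if $M=N$, so let $M=1/\epsilon<N$. By a union bound, typically every rate $l$ slots back satisfies $|\log r|\le\Lambda^2+C\log(1+l)$, for all $l\ge0$. Just after a service, $\theta_j$ lies between $\epsilon r_j$ and the discounted average of past maximal rates. So a user last served $l$ slots ago has
$$|\log\theta_j+\eta l|\le2\Lambda^2+C\log(1+l).$$
If $l>e^{\Lambda^2}$ for some user, then $J\ge z\ge\Lambda\eta e^{\Lambda^2}/2$. By (10), this has probability at most $2Ne^{-\Lambda^2}$. Otherwise the required count follows, since different users have different $l$. Thus (11) is typical.

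Finally,
$$p(i,g)=\pi_ie^{-g-\omega(a_i+g)}\,[1+\omega'(a_i+g)]\prod_{j\ne i}\big[1-\pi_je^{-g-\omega(a_j+g)}\big].$$
Under (11) and (12) we have $e^{-g}\le L$ and $\max_j\pi_j\le e^{-L/2}$, so (7) gives the estimate of $p/p_0$. Under (11), the events $\{\xi>L\}$, $\{\xi<-\log L\}$ and $\{|a_I|>L,\ \xi\ge-\log L\}$ each have conditional probability at most $Le^{-L/2}$, for either law. ∎

Let $\Omega$ be any $P$-typical event on which (11) and (12) hold. By Lemma 1, it is also $P_0$-typical. Since $\log y=1-1/y+O((y-1)^2)$ near $y=1$, and $E[1-p_0/p;\Omega]=P(\Omega)-P_0(\Omega)$, we have

$$E[\log(p/p_0);\Omega]=\tilde O(\Lambda^{-2}). \tag{13}$$

Expanding $r_I=r_*e^{(a_I+\xi)/\Lambda}$ on $\Omega$ gives

$$T(N,\epsilon)=r_*\left[1+\frac{\gamma+E[a_I;\Omega]+o(1)}\Lambda\right]. \tag{14}$$

**The case $\kappa\to0$.** Here $M=N$, and $J\ge\kappa(1-o(1))$ on $\Omega$. By (10), $E[N\pi_I;\Omega]\le1+o(1)$. Since $a_I\ge1-N\pi_I$, (14) gives the lower bound in (4). By (7), $\ell_j+\log N$ is stochastically smaller than $X$. Hence
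$$T/r_*\le Ee^{\max_j\ell_j/\Lambda}\le N^{-1/\Lambda}\prod_{j\le N}\Big(1-\frac1{j\Lambda}\Big)^{-1}=1+\frac{\gamma+o(1)}\Lambda.$$
This proves (4) when $\kappa\to0$.

Passing to subsequences, we can now assume that $\kappa\ge\kappa_0>0$, and that one of the following holds throughout:
$$\text{Case I: }\ \kappa\le\Lambda^{1/10};\qquad\qquad\text{Case II: }\ \kappa>\Lambda^{1/10}.$$
Constants may depend on $\kappa_0$. In both cases $M/(2\Lambda)\le K\le CM$, and in Case I we have $M=N$.

**3.4. An Auxiliary Process.** The following normalization is suggested by Rubin's embedding of urn processes [5]. In each slot, draw an independent variable $A$, uniform on $[1,1+1/N]$. Its randomness serves only to provide a density. Let $V$ be the stationary solution of
$$V^+=V[1-\pi_I(1-e^{-J})],\qquad V'=V^++A.$$
It exists as a convergent series in the past, because the logarithm of the bracket has mean $-1/K<0$. Define
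$$v_j=V\pi_j,\quad u_j=\log v_j,\quad t=\log(V/K),\quad D=m-t,\quad h=\log(V'/V^+).$$
The service multiplies $v_I$ by $e^{-J}$ and leaves $D$ and the other $v_j$ unchanged. After it,
$$v_j'=e^hv_j^+=v_j^++A\pi_j',\qquad D'=D-h+1/K.$$
The balances of $D$ and $V$, with $h\ge1/V'$, yield

$$Eh=1/K,\qquad Ee^{-t}\le1,\qquad Ev_I(1-e^{-J})\le2. \tag{15}$$

Also,

$$a_j=\log(K/M)+t-u_j. \tag{16}$$

A passing cohort would appear as an oscillation of $t$. We will prove that $t\to0$, after some rough bounds.

**Lemma 2.** *Typically $v_I\le e^L$ and $|t|\le3L$. In Case I, $E|z|=\tilde O(\kappa)$, and there is $\bar v=\Lambda^{o(1)}$ such that typically*

$$v_I\le\bar v,\qquad e^t\le2\kappa\bar v,\qquad m\le4\Lambda^{2/3}. \tag{17}$$

*Proof.* The first assertion follows from (9), (12), (15) and (16). Now assume Case I.

For $s\ge4$, take the balance of $\sum_j\log_+(v_j/s)$. The service lowers this sum by at least $\min\{J,1\}$ if $v_I>es$. The rest of the slot raises it by at most $(4/s)\sum_{v_j'>s}\pi_j'$, since $hV'\le4$ when $V'>4$. By Lemma 1,
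$$P\{v_I>es\}\le(C/s)P\{v_I>s\}+\text{negligible},$$
uniformly in $s$. Iterate $j=\lceil(\log\Lambda)^{3/4}\rceil$ times from a large constant $s_0$, and put $\bar v=s_0e^j$. The resulting bound $e^{-j(j-1)/2}$ is negligible. If $V>2N\bar v$, the users with $v_j>\bar v$ carry half the weight of $\pi$. Since $P_0\{v_I>\bar v\}$ is negligible, the bound on $e^t$ follows.

We have $\psi(\kappa)\ge\kappa=E\psi(z)$, so convexity gives $Ez\le\kappa$. The negative part of $z=m+\xi$ has mean $O(L)$. Hence $E|z|=\tilde O(\kappa)$.

To bound $m$, we use an exponential potential, as in load balancing [11]. Put
$$\alpha=\Lambda^{-1/2},\quad z_1=\Lambda^{2/3},\quad S=\frac1N\sum_je^{-\alpha x_j},\quad B=e^{\alpha(z_1+L)}.$$
Exchanging two rates shows that $P\{I=j,\,z>z_1\mid x\}$ is larger for users with smaller $x_j$. We claim that
$$E[e^{-\alpha x_I};\,z>z_1\mid x]\ge(1-1/\Lambda)S-B.$$
If $P\{z\le z_1\mid x\}\le1/\Lambda$, this follows from Chebyshev's sum inequality. Otherwise, each user with $x_j\le-z_1-L$ has $P\{I=j,\,z>z_1\mid x\}\ge\Lambda^{-1}P\{\ell_j>-L\}\ge1/N$, which also gives the claim.

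On $\{z>z_1\}$ we have $1-e^{-\alpha J}\ge\alpha\kappa(1+\Lambda^{-1/3}/2)$. Since $S'=e^{\alpha\kappa/N}[S-e^{-\alpha x_I}(1-e^{-\alpha J})/N]$, it follows that
$$E[S'\mid x]\le S-\frac{\alpha\kappa}N\Big(\frac{S}{4\Lambda^{1/3}}-2B\Big).$$
Thus $ES\le8\Lambda^{1/3}B$, and the balance of $S$ gives $E[e^{-\alpha x_I};z>z_1]\le ES$. Consequently
$$P\{z>3z_1\}\le P\{\max_j\ell_j>z_1\}+e^{-2\alpha z_1}ES,$$
which is negligible. Now use $m=z-\xi$. ∎

From now on, $\Omega$ is the event defined by (11), (12) and the typical bounds of Lemma 2.

**3.5. Time Reversal and the Absence of Cohorts.** The next lemma is a form of the nonnegativity of entropy production; compare [13]. One should think of $Q$ as a guess, made after the service, of who was served and with what value of $z$.

**Lemma 3.** *Let $Q(i,z)>0$ also depend measurably on $(x^+,V^+,A)$, and put $|Q|=\sum_i\int Q(i,z)\,dz$. Suppose that $E|Q|<\infty$ and that $\log[Q(I,z)/p(I,\xi)]$ has an integrable negative part. Then*
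$$E\log\frac{Q(I,z)}{p(I,\xi)}\le E|Q|-1+\frac1K.$$

*Proof.* By Section 3.1 and the randomness of $A$, the pair $(x,V)$ has a density $\rho$. For fixed $(i,z)$, the map $(x,V)\mapsto(x^+,V^+)$ is a diffeomorphism with Jacobian $V^+/V$. So $(x^+,V^+)$ has a density $\rho^+$. For fixed $A$, the map $(x^+,V^+)\mapsto(x',V')$ is a translation. Put
$$Z_1=\frac{\rho^+(x^+,V^+)\,V^+Q}{\rho(x,V)\,V\,p},\qquad Z_2=\frac{\rho(x',V')}{\rho^+(x^+,V^+)}.$$
Since $A$ is independent of $(x,V,I,z)$, changing variables gives $EZ_1\le E|Q|$ and $EZ_2\le1$. Moreover,
$$\log(Q/p)+\log(V^+/V)+[\log\rho(x',V')-\log\rho(x,V)]\le Z_1+Z_2-2.$$
The bracket has an integrable positive part, so its mean is zero by balance. Finally, $E\log(V^+/V)=-1/K$. ∎

**Lemma 4.** $E[\min\{t^2,1\};\Omega]=\tilde O(\Lambda^{-1/10})$. *Hence $E[|t|;\Omega]\to0$.*

*Proof.* Define three increasing functions of $D$ by
$$\beta=\psi'(D),\qquad\tau=\beta/2,\qquad\mu=\beta(1-\tau).$$
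On $\Omega$ we have $\beta\ge b/2$, and in Case I also $\beta\le2b$. Write $\mathcal E$ for any error of size $\tilde O(b\Lambda^{-1/10})$. In both cases this includes $\tilde O(\Lambda^{-2})$, $\tilde O(E\beta/\Lambda)$, and $\tilde O(\beta/\Lambda)$ on $\Omega$. In Case II it includes $\tilde O(1/\Lambda)$.

*Step 1. A reference function.* Let $k=\psi(-2L)$ in Case I and $k=\infty$ in Case II. Put $q=e^{-k}$ and
$$F(y)=E[e^{qY_k};\,Y_k\le e^y],\qquad R=F'/F.$$
In Case II, $F(y)=1-\exp(-e^y)$. The density of $Y_k$ at $s$ is $e^{-s}F(k+\log s)$, so

$$F'(y)=\exp\big(y-(1-q)e^y\big)F(y+k). \tag{18}$$

Since $q$ is bounded away from one, $F$ and $F'$ are uniformly bounded. With $y_-=\max\{-y,0\}$, we also have

$$-\log F(y)\le C(1+y_-^2),\qquad R(y)\le C(1+y_-^2),\qquad|R'(y)|\le C(1+y_-^4). \tag{19}$$

These bounds are immediate in Case II. In Case I, the first follows by requiring $X_j\le e^y(1-\sqrt q)q^{-j/2}$ for all $j$. For the second, $Y_k$ has a log-concave density, being a sum of independent exponentials. By [12], $F(\log s)$ is then log-concave in $s$, which gives $R(y)\le2\log[F(y)/F(y-\log2)]$. The third follows from (18), which gives $R'(y)/R(y)=1-(1-q)e^y+R(y+k)-R(y)$.

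*Step 2. The choice of $Q$.* Put $\zeta=\max\{\psi(m^++\gamma)-k,0\}$, and
$$\bar F(u,D)=\int F(u+\psi(D+g))f(g)\,dg,\qquad\Delta(g)=h+\psi(D'+g)-\psi(D+g).$$
By the mean value theorem, $\Delta(g)=(1-\hat\beta)h+\hat\beta/K>0$, where $\hat\beta$ is a value of $\psi'$ between $D+g$ and $D'+g$. With $g=z-m^++\tau t^+$ and $y=u_i^++\psi(D+g)$, define

$$Q(i,z)=f(g)\,e^{-\zeta v_i^+}\,\frac{F(y+\Delta(g))-F(y)}{\bar F(u_i',D')}+\frac{e^{-|z-m^+|}}{N\Lambda^2}. \tag{20}$$

Then
$$|Q|=\sum_iQ_ie^{-\zeta v_i^+}+2\Lambda^{-2},\qquad Q_i=1-\frac{\bar F(u_i^+,D)}{\bar F(u_i',D')}\le\log\frac{\bar F(u_i',D')}{\bar F(u_i^+,D)}.$$
The balance of $\sum_j\log\bar F(u_j,D)$ therefore gives

$$E\sum_iQ_i\le E\log\frac{\bar F(u_I,D)}{\bar F(u_I^+,D)}. \tag{21}$$

To check integrability, note that $\bar F(u,D)\ge F(u+\psi(D))/2$. Since $V\ge1$ and $z=D+t+\xi$,
$$u_I^++\psi(D)\ge u_I-\max\{t,0\}-|\xi|\ge\log\pi_I-|\xi|.$$
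By (19), the nonnegative logarithm in (21) has moments bounded by powers of $\Lambda$. Its integral outside $\Omega$ is negligible.

*Step 3. Evaluating Lemma 3.* The last term of (20) gives $\log(Q/p)\ge-C\Lambda-|\xi|-(m-m^+)$. This lower bound has a negligible integral outside $\Omega$.

On $\Omega$ we use the first term of (20). There $h$, $1/K$ and $m-m^+$ are at most $e^{CL}/M$. With negligible error, we can replace $m^+,t^+$ by $m,t$, the difference of $F$ by $F'(y)\Delta(g)$, and the denominator by $\bar F(u_I^+,D)$. Then $g=\xi+\tau t$ and $y=u_I-\delta$, where
$$\delta=\psi(z)-\psi(z-(1-\tau)t)=\mu t+\tilde O(\beta/\Lambda).$$
Furthermore,
$$\log[\Delta(g)/\pi_I]=\log(1-\beta+\beta e^t)-u_I+\mathcal E.$$
Indeed, replacing $\hat\beta$ by $\beta$ costs $\tilde O(\min\{1,\beta(1+e^t)\}/\Lambda)$ by (9), and in Case I we use (17). Combining these facts with (13), (18), (21) and Lemma 3 yields

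$$E[\mathcal A;\Omega]\le E[\mathcal R;\Omega]+\mathcal E, \tag{22}$$

where
$$\mathcal A=\log(1-\beta+\beta e^t)-(\tau+\mu)t-e^{-\xi}(e^{-\tau t}-1)+1-(1-e^{-J})v_Ie^{-\delta},$$
$$\mathcal R=(e^{-J}-q)v_Ie^{-\delta}+\zeta v_I^++\log\frac{\bar F(u_I,D)}{F(u_I-\delta+k)}-\sum_iQ_i\big(1-e^{-\zeta v_i^+}\big).$$

*Step 4. A lower bound for the left side.* Since $0\le\mu'\le\beta/\Lambda$, we have $[\mu(D)-\mu(D')]V^+\le\beta hV^+/\Lambda\le2\beta/\Lambda$. So the balance of $(1-\mu(D))V$ gives
$$E[(1-\mu)v_I(1-e^{-J})]\le E(1-\mu)+\mathcal E.$$
The balance of $\int_0^m\mu(s)ds$ gives $E[\mu(m^+)K\pi_I(1-e^{-J})]\le E\mu(m)$. On $\Omega$, both $\mu(m)$ and $\mu(m^+)$ equal $\mu(D)(1+\tilde O(1/\Lambda))$. Since $K\pi_I=v_Ie^{-t}$,
$$E[\mu e^{-t}v_I(1-e^{-J});\Omega]\le E\mu+\mathcal E.$$
Add the two displays and use $e^{-\mu t}\le1-\mu+\mu e^{-t}$. This gives

$$E[(1-e^{-J})v_Ie^{-\delta};\Omega]\le1+\mathcal E. \tag{23}$$

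Next, $e^{-\tau t}-1$ is a function of the state. By (15) it has a bounded second moment, and its absolute value is at most $\tau(|t|+e^{-t})$. Under $P_0$, $e^{-\xi}$ is independent of the state and has mean one. By Lemma 1, replacing $e^{-\xi}$ by $1$ in $\mathcal A$ changes its integral by $\mathcal E$.

Finally, the balance of $\int_0^D\beta(s)\tau(s)ds$, with $h\ge1/V'$, gives $E[\beta\tau(e^{-t}-1)]\le1/K$. Hence $E[\mathcal A;\Omega]\ge E[d(t);\Omega]-\mathcal E$, where
$$d(t)=\log(1-\beta+\beta e^t)-(\tau+\mu)t+1-e^{-\tau t}+\beta\tau(e^{-t}-1).$$
For fixed $\beta$, $d(0)=d'(0)=0$. For $t\ge0$,
$$d'(t)=(1-\beta)(1-e^{-t})\Big[\frac{\beta e^t}{1-\beta+\beta e^t}-\tau\Big]+\tau(e^{-\tau t}-e^{-t})\ge\frac\beta2(e^{-t/2}-e^{-t}).$$
For $t\le0$,
$$d''(t)\ge\beta(1-\beta)e^t+\tau(\beta-\tau)e^{-t}\ge\beta e^t/4.$$
Thus $d(t)\ge c\beta\min\{t^2,1\}$, and

$$E[\mathcal A;\Omega]\ge cb\,E[\min\{t^2,1\};\Omega]-\mathcal E. \tag{24}$$

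*Step 5. An upper bound for the right side.* In Case II we have $q=\zeta=0$ and $\bar F\le F(\infty)=1$. So on $\Omega$, $\mathcal R\le e^{CL-J}$, which is negligible by (9).

In Case I, put $\sigma=b(|m|+\kappa)$. By Lemma 2, $c/\Lambda\le\sigma\le C\Lambda^{-7/30}$ on $\Omega$, and

$$E[\sigma^2;\Omega]=\tilde O(b^2\kappa\Lambda^{2/3})=\tilde O(b\Lambda^{-2/15}). \tag{25}$$

On $\Omega$, $\zeta$ differs negligibly from $\zeta_0=\psi(m+\gamma)-k$, a function of the state. For $|g|\le L^3$, each of $J-k$, $\zeta$, $\delta$, $\psi(D+g)-k$ and $V\Delta(g)-1$ is $\tilde O(\sigma)$.

Let $\mathcal I=\{i:|a_i|\le L,\ v_i\le\bar v\}$ and $R_i=R(u_i+k)$. For $i\in\mathcal I$, (16) gives $u_i\ge-5L$. By (19), the range $|g|>L^3$ makes a negligible relative contribution to $\bar F(u_i,D)$. Taylor's formula, with (9) and (19), now gives on $\Omega$
$$(e^{-J}-q)v_Ie^{-\delta}+\zeta v_I^+=-qv_I(J-k-\zeta_0)+\tilde O(\sigma^2)=-q\beta v_I(\xi-\gamma)+\tilde O(\sigma^2),$$
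$$\log\frac{\bar F(u_I,D)}{F(u_I-\delta+k)}=R_I[\psi(D)+\beta\gamma-k+\beta t]+\tilde O(\sigma^2)=\zeta_0R_I+\tilde O(\sigma^2).$$
In the same way, $VQ_i\ge R_i-\tilde O(\sigma)$ for $i\in\mathcal I$, $i\ne I$. The remaining terms of the sum in $\mathcal R$ are nonnegative, and $\pi_I$ is negligible. Therefore
$$\mathcal R\le-q\beta v_I(\xi-\gamma)+\zeta_0\Big(R_I-\sum_{i\in\mathcal I}\pi_iR_i\Big)+\tilde O(\sigma^2).$$
Under $P_0$, given the state, $I$ has the law $\pi$, and $\xi$ is independent of $I$ with mean $\gamma$. So the first two terms have negligible $P_0$-integrals over $\Omega$. They are $\tilde O(\sigma)$, so by Lemma 1 the change from $P_0$ to $P$ costs $\tilde O(E[\sigma;\Omega]/\Lambda)$. By (25), $E[\mathcal R;\Omega]\le\mathcal E$.

In both cases, (22) and (24) now give the first assertion. The second follows since $|t|\le3L$ on $\Omega$. ∎

**3.6. Proofs of Theorems 2 and 3.** Pass to a subsequence on which $\kappa\to\bar\kappa\in(0,\infty]$. Then $e^{-J}\to e^{-\bar\kappa}$ in probability. This follows from (8) and (17) if $\bar\kappa<\infty$, and from (9) otherwise.

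Let $w_j$ be the value of $v_j^+$ at the last service of user $j$, and let $y_j=v_j-w_j$. A service resets $(w_I,y_I)$ to $(e^{-J}v_I,0)$. Each $y_j$ then increases by $A\pi_j'$. For fixed $s_1,s_2\ge0$, take the balance of $\sum_je^{-s_1w_j-s_2y_j}$. By Lemma 1, $\max_j\pi_j$ tends to zero in probability, as does the total variation distance between $\pi$ and the conditional law of $I$. Hence
$$(1+s_2)Ee^{-s_1w_I-s_2y_I}=E\exp(-s_1e^{-J}v_I)+o(1).$$
By (15), the $v_I$ are tight. In any limit $(w,y)$, the variable $y$ is exponential and independent of $w$, and $w$ has the law of $e^{-\bar\kappa}(w+y)$. Thus

$$(w_I,y_I)\Rightarrow(e^{-\bar\kappa}Y_{\bar\kappa},X),\qquad v_I\Rightarrow Y_{\bar\kappa}. \tag{26}$$

The balance of $\sum_j\min\{v_j,s\}$ gives $E\sum_{v_j\le s}\pi_j\le s$. So $P(\{v_I\le s\}\cap\Omega)\le2s$. Also $E[v_I;\Omega]\le C$. Hence $u_I1_\Omega$ is uniformly integrable. By (16), (26) and Lemma 4,
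$$E[a_I;\Omega]=\log(K/M)-E\log Y_\kappa+o(1)=\log(N/M)-\Phi(\kappa)+o(1).$$
Substitution in (14) proves Theorem 2. ∎

For Theorem 3, Lemma 4 gives $Kh\to1$ in probability. Since $E(Kh)=1$, we have $E|Kh-1|\to0$. The sum of $h$ over the $W$ slots of the current wait is $\log(v_I/w_I)$. Each slot belongs to exactly one wait of each user. By stationarity,
$$E\left|\frac WN-\frac1\kappa\log\frac{v_I}{w_I}\right|\le E|Kh-1|\to0.$$
Theorem 3 now follows from (26). ∎

**Comments on the assumptions.** The error bounds above decrease only on a logarithmic scale, so the accuracy of (4) for moderate $N$ is a separate question. Bounded rate tables and rules with $d_i>0$ are not covered. Nor is fading that is correlated from slot to slot. Independence in time is used in Theorem 1 and Lemmas 1 and 2. The rest of the argument relies on their conclusions and on stationarity, which suggests a route to channels with short memory. When the coherence time is comparable with the window, we expect a different loss function.
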